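# The Optimal Linear Rate for Diffusion-Based Image Inpainting on Nonlinear Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rout, Parulekar, Caramanis and Shakkottai proved that diffusion-based inpainting recovers a sample from a Gaussian on a linear subspace at the rate $\lambda^r$, where $\lambda<1$ measures how much the mask hides. They left nonlinear data open. We determine the exact optimal rate for a class of nonlinear data. We assume that the missing pixels depend on the known pixels in a Lipschitz, possibly multivalued, way, and that the known pixels range over a star-shaped set. The support may be nonconvex and nonsmooth. For every $\lambda<1$, a new alignment of the drift makes RePaint converge from any initialization with the factor

$$\rho_\star=\cos\Big(\frac{\pi}{2}\sqrt{1-\lambda^2}\Big)<\lambda^2$$

per denoiser call. In high dimension, no randomized algorithm achieves a smaller factor with denoisers of any fixed positive accuracy. We also find the threshold for efficient inpainting when star-shapedness is dropped.

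## 1 Introduction

This paper asks how fast a pretrained Denoising Diffusion Probabilistic Model (DDPM) [HJA20] can fill in the missing part of an image. RePaint [LDR+22] does so by resampling: it adds noise to the current image, denoises it, and pastes the known pixels back. Every round evaluates the network once, so the number of rounds governs the cost.

Rout et al. [RPCS23] analyzed this loop for images $x=AZ$, where $Z$ is standard Gaussian and $A$ has orthonormal columns. Let $D(m)$ be the projection onto the missing pixels. Their image inpainting theorem states that if $\lambda_{\max}=\|AA^TD(m)\|_{\rm op}<1$, then a realigned algorithm, RePaint$^+$, has error $O(\lambda_{\max}^r)$ after $r$ rounds. The proof relies on the denoiser being a matrix, and the authors ask what happens on nonlinear manifolds.

The closest later work is by Leong and Traonmilin [LT25], who treat denoisers as approximate projections. They cover uniform distributions on convex sets and low-rank Gaussian mixtures. They require the product of a restricted isometry constant and a restricted Lipschitz constant to be below one, and their factor per round is the square root of this product. For the graph $v=L|u|$, with $v$ missing, the product already exceeds one whenever $L>1$. Other recent guarantees give polynomial-time recovery for Bernoulli–Gaussian priors [LXC26] and stationarity for annealed plug-and-play methods [Hur26].

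With exact projections in place of denoisers, resampling becomes the method of alternating projections. For two subspaces its factor is $\lambda^2$ [KW88], and optimal relaxation lowers this to $\lambda^2/(2-\lambda^2)$ [BBN+16]. For transversal closed sets with no other regularity, Drusvyatskiy, Ioffe and Lewis [DIL15] proved local convergence, with a factor that corresponds to $(1+\lambda)/2$. None of these results identifies the best factor that an algorithm can attain on nonlinear data.

### 1.1 Contributions

Our main result (**Theorem 5**) extends the inpainting theorem of [RPCS23] to nonlinear, non-Gaussian data and lowers its factor from $\lambda$ to $\rho_\star$. Convergence is global and holds for all $\lambda<1$. The mask may also leave several valid completions, a case that restricted isometry conditions exclude.

Next, we prove that $\rho_\star$ is exactly optimal among all algorithms with access to approximate denoisers (**Theorem 8**).

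Finally, we examine the two restrictions of the main theorem. Its noise level must shrink with the target error, and **Theorem 7** shows that nonlinear data force this. It also assumes star-shapedness, and **Theorem 9** locates the threshold for efficient inpainting without that assumption.

**Notation:** $|x|$ is the Euclidean norm and $B(x,s)$ is a closed ball. For a random vector or scalar, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Given $\lambda\in(0,1)$, we put

$$\eta=\sqrt{1-\lambda^2},\qquad L=\lambda/\eta,\qquad \varphi=\pi\eta/2,\qquad \rho_\star=\cos\varphi .$$

## 2 Background on Diffusion Models

Let $q$ be the data distribution on $\mathbb R^d$. The forward process sends $x_0\sim q$ to $\sqrt{1-\beta}\,x_0+\sqrt\beta\,g$, where $g\sim\mathcal N(0,I_d)$. After division by $\sqrt{1-\beta}$, this is $x_0+\sigma g$ with $\sigma^2=\beta/(1-\beta)$. The posterior of $x_0$ given $x_0+\sigma g=w$ is

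$$\pi_w(dx)\propto \exp\big(-|x-w|^2/2\sigma^2\big)\,q(dx).$$

DDPM training estimates its mean $\mu_\sigma(w)$, which minimizes the denoising loss over all functions. We call a learned denoiser $\hat\mu_\sigma$ *$\delta$-accurate* if

$$|\hat\mu_\sigma(w)-\mu_\sigma(w)|\le\delta(1+|w|)\quad\text{for all }w.$$

This includes the matrix perturbations considered in [RPCS23]. A *two-state* model provides a denoiser at a single noise level.

## 3 Theoretical Results

### 3.1 Problem Setup

Write an image as $x=(u,v)$, where $u$ holds the known pixels and $v$ the missing ones. Let $S$ be the support of $q$, and let $U=\{u:(u,v)\in S\text{ for some }v\}$. The true image is an arbitrary point $x^\star=(y,v^\star)\in S$, and we observe $y$.

The set of valid completions is $\mathcal C=\{(u,v)\in S:u=y\}$. If the known pixels determine the image, then $\mathcal C=\{x^\star\}$, and approaching $\mathcal C$ is sample recovery. We write $G(z)=\operatorname{dist}(z,S)$.

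> **Algorithm 1: RePaint$^\star$**
>
> **Input:** $y$, $\lambda$, denoisers $\hat\mu_{\sigma_j}$, and an initial image $z_0=(y,v_0)$.
>
> For $j=1,\dots,r$:
>
> 1. *Resampling:* draw a fresh $g_j\sim\mathcal N(0,I_d)$ and compute $\hat x=(\hat u,\hat v)=\hat\mu_{\sigma_j}(z_{j-1}+\sigma_jg_j)$.
> 2. *Alignment of drift:* with the convention $0/0=0$, set
> $$v_j=v_{j-1}+\sin\varphi\;|\hat x-z_{j-1}|\;\frac{\hat v-v_{j-1}}{|\hat v-v_{j-1}|}.$$
> 3. *Inpainting:* set $z_j=(y,v_j)$.
>
> **Output:** $z_r$.

Plain resampling would set $v_j=\hat v$. Algorithm 1 moves in the same direction, but takes its step length from the change that the denoiser proposes on *all* pixels.

### 3.2 Major Insights from Analysis

**Assumption 1.** There is a function $h:(0,1]\to[0,\infty)$ such that $q(B(x,s))\ge\exp(-h(s)(1+|x|)^2)$ for all $x\in S$ and $s\in(0,1]$.

**Assumption 2.** For every $(u,v)\in S$ and $u'\in U$, there is $v'$ with $(u',v')\in S$ and $|v'-v|\le L|u'-u|$.

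**Assumption 3.** For every $u\in U$, the segment from $u$ to $y$ lies in $U$.

Assumption 1 affects only the choice of noise levels. By a covering argument, it holds for every compactly supported $q$. It holds with $h(s)=O(\log(e/s))$ when $x=f(Z)$ for a standard Gaussian $Z$ and a Lipschitz map with $|Z|=O(1+|f(Z)|)$.

Assumption 2 is the nonlinear form of $\lambda_{\max}\le\lambda$. Assumption 3 places no restriction on the missing pixels. Both hold in the following cases.

- **The linear model of [RPCS23].** One can take $\lambda=\lambda_{\max}$ when $0<\lambda_{\max}<1$. When $\lambda_{\max}=1$, the assumptions still hold for some $\lambda<1$.
- **Nonlinear generators.** In the same model with $\lambda_{\max}<1$, replace the missing pixels by any Lipschitz function of $Z$, such as a ReLU network. The assumptions hold for some $\lambda<1$, however large the Lipschitz constant.
- **Lipschitz graphs.** $S$ is a finite union of graphs of $L$-Lipschitz maps over a common closed convex set.
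- **Manifolds of any curvature.** $S$ is a properly embedded smooth manifold without boundary, and at each point every direction $a$ in the known pixels extends to a tangent vector $(a,c)$ with $|c|\le L|a|$. Integrating the shortest such vectors along segments gives both assumptions.

#### 3.2.1 Generative Modeling on a Nonlinear Support

On a nonconvex support, $\mu_\sigma(z)$ can average distant images even when $\sigma$ is tiny. The forward noise in a resampling round removes this difficulty. Define the *resolution* of a $\delta$-accurate denoiser as

$$\zeta=\delta+2\sigma\sqrt d+\inf_{0<s\le1}\big\{s+\sigma\sqrt{2h(s)}\big\}.$$

It tends to zero with $\delta$ and $\sigma$.

**Theorem 4 (Generative Modeling).** *Let Assumption 1 hold and let $\zeta\le1$. Let $z$ be a square-integrable random vector, and let $g\sim\mathcal N(0,I_d)$ be independent of it. Put $\hat x=\hat\mu_\sigma(z+\sigma g)$ and, given $(z,g)$, draw $X\sim\pi_{z+\sigma g}$. Write*

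$$\Gamma=\|G(z)\|,\qquad \Delta=\sqrt{|X-z|^2-G(z)^2}.$$

*Then, for every $\xi\ge\zeta(2+\|z\|+\Gamma)$,*

$$\|\hat x-z\|\le\Gamma+2\xi,\qquad \|\Delta\|+\|\hat x-X\|\le2\sqrt{\Gamma\xi}+3\xi .$$

*Proof.* See Appendix A.1.

Thus $\hat x$ is close to a single image $X\in S$ that is almost nearest to $z$. The view of denoisers as projections appears in [PY24, LT25]. Theorem 4 does not require the nearest point to be unique.

#### 3.2.2 Image Inpainting using RePaint$^\star$

**Theorem 5 (Image Inpainting).** *Let Assumptions 1–3 hold. Let $z_0$ be any square-integrable initialization, and put $R=2+|x^\star|+\|z_0-x^\star\|$. Suppose that the resolutions $\zeta_j$ of the denoisers satisfy*

$$\sum_{j=1}^r\sqrt{\zeta_j/\rho_\star^{\,j}}\le\frac{\sqrt{\rho_\star(1-\rho_\star)}}{30}.\tag{1}$$

*Then the output of Algorithm 1 satisfies*

$$\big\|\operatorname{dist}(z_r,\mathcal C)\big\|\le\frac{4R}{\sqrt{1-\lambda^2}}\;\cos^r\Big(\frac\pi2\sqrt{1-\lambda^2}\Big).$$

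*If (1) holds for all $r$, then $z_r$ converges almost surely to a point of $\mathcal C$.*

*Proof.* See Appendix A.2.

For example, (1) holds for all $r$ if $\zeta_j\le\rho_\star^{\,j+1}(1-\rho_\star)/(3600j^4)$. The theorem has several consequences.

**Faster convergence:** Concavity of the sine gives $1-\rho_\star=2\sin^2(\pi\eta/4)>\eta^2$, so $\rho_\star<\lambda^2$. Each digit of accuracy therefore costs fewer than half the rounds guaranteed in [RPCS23]. As $\lambda\to1$, the saving tends to the factor $\pi^2/4$.

**No dependence on curvature:** The factor involves neither curvature, nor dimension, nor the distribution on $S$. There is no burn-in period.

**Unseen masks:** The denoisers do not depend on the mask. The algorithm needs only an upper bound on $\lambda$.

**Exact projections:** If $\hat x$ is a nearest point of $S$ to $z_{j-1}$, the proof gives $G(z_j)\le\rho_\star G(z_{j-1})$ deterministically. This applies to the realigned linear generator $AA^T$ of [RPCS23] at any fixed $\beta$.

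**Origin of the constant:** A projection certifies an empty ball around the iterate. The support contains a path of slope at most $L$ that leads from the projected point to $\mathcal C$ and avoids this ball. The worst such path winds around the ball along a spherical helix, a classical curve of constant slope [Str61]. During a quarter turn of its tangent, the distance from its known part to $y$ shrinks by exactly $\rho_\star$.

#### 3.2.3 Image Inpainting with a Noisy Two-State Generator

**Corollary 6.** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1)$. Run Algorithm 1 with a single denoiser of resolution $\zeta\le\rho_\star^2(1-\rho_\star)^3\eta\epsilon/(14400R)$. Then $\|\operatorname{dist}(z_r,\mathcal C)\|\le\epsilon$ for*

$$r=\left\lceil\frac{\log(4R/(\eta\epsilon))}{\log(1/\rho_\star)}\right\rceil .$$

*Proof.* See Appendix A.2.

When $h(s)=O(\log(e/s))$, two states therefore give error $O(\delta+\sqrt{\beta\log(1/\beta)})$ for fixed $d$, $\lambda$ and $R$. In the linear model, $\beta$ causes no error at all. For nonlinear data, the $\sqrt\beta$ term is unavoidable up to logarithms.

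**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For all $\lambda,\beta,\delta\in(0,1)$, there are two distributions on $\mathbb R^2$ that satisfy Assumptions 1–3 with $y=0$ and share a $\delta$-accurate denoiser at level $\beta$. On one of them, any algorithm that uses only this denoiser has error at least*

$$cL\sqrt{\beta/\log((2+L)/\delta)}$$

*with probability at least $1/2$, regardless of the number of calls.*

*Proof.* See Appendix A.3.

#### 3.2.4 Resampling vs Arbitrary Algorithms

We now allow any randomized algorithm. In each call it chooses any $\sigma>0$ and $w\in\mathbb R^d$, and receives $\hat\mu_\sigma(w)$. This includes methods with momentum and methods that slow down the diffusion.

**Theorem 8 (Optimality).** *For every $\lambda\in(0,1)$ and $\kappa\in(0,\rho_\star)$, there is a constant $C$ with the following property. Let $r\ge1$, $\delta\in(0,1)$ and $n\ge Cr^2\kappa^{-2r}$. For every randomized algorithm making $r$ calls, there is a distribution on $\mathbb R^{2n}$, with $\delta$-accurate denoisers at all noise levels, such that:*

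1. *$S$ is the graph of an $L$-Lipschitz map over a closed ball centered at $y=0$, and $|x^\star|\le L$;*
2. *with probability at least $3/4$, the output is at distance at least $\frac L2\kappa^{r+1}$ from $x^\star$.*

*Proof.* See Appendix A.4.

These instances satisfy Assumptions 1–3. For small enough $\delta$, Algorithm 1 started at $v_0=0$ solves them with error at most $8(1+L)\rho_\star^r/\eta$. Hence $\rho_\star$ is exactly the best dimension-free factor.

Since $\lambda^2/(2-\lambda^2)=\cos(2\arctan\eta)<\rho_\star$, no algorithm extends the relaxed subspace rate of [BBN+16] to nonlinear data. The same holds for the still faster Chebyshev rate. A related obstruction to acceleration is known, up to constants, for Polyak–Łojasiewicz functions [YFL23].

#### 3.2.5 Image Inpainting without Star-Shapedness

Assumption 2 implies that $U$ is closed. Let $b(U)$ be the least $b\ge1$ such that $|u-y|\le b|a-y|$ whenever $u$ is a nearest point of $U$ to a vector $a$. This is the restricted Lipschitz constant used in [LT25], evaluated at $y$ and applied to $U$ instead of $S$. The triangle inequality gives $b(U)\le2$, and Assumption 3 gives $b(U)=1$.

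**Theorem 9.** *Fix $\lambda\in(0,1)$ and $b\in[1,2]$.*

1. *Suppose $b\lambda^2<1$, Assumptions 1 and 2 hold, and $b(U)\le b$. Then Theorem 5 holds for plain resampling ($v_j=\hat v$), with $\rho_\star$ replaced throughout by*
$$\rho=\big(1-(1-b\lambda^2)^2/\eta^2\big)^{1/2}\in[\lambda,1).$$
2. *Suppose $b\lambda^2>1$. There is $c>0$ such that, for all large $n$ and all $\delta\in(0,1)$, every randomized algorithm making at most $\exp(cn)$ calls has error at least $L/2$, with probability at least $3/4$, on some instance in $\mathbb R^{2n}$. The instance satisfies Assumptions 1 and 2, has $b(U)\le b$ and a unique completion, and has $\delta$-accurate denoisers.*

*Proof.* See Appendix A.5.

For $b=2$, the condition is $\lambda^2<1/2$, which is known for exact projections onto sparse vectors [HLN14]. Theorem 9 shows that better geometry of the known pixels alone moves the threshold all the way to $\lambda=1$.

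## 4 Conclusion

On Lipschitz data with a star-shaped known part, the optimal factor for diffusion-based inpainting is $\cos(\frac\pi2\sqrt{1-\lambda^2})$, and a change of step length in RePaint attains it. Our upper bounds assume pointwise accuracy of the denoisers. Our lower bounds on the number of calls concern a worst-case image, high dimension, and a positive, though arbitrarily small, denoiser error. The optimal rates for typical images, in fixed dimension, or with exact denoisers remain open.

## A Technical Proofs

### A.1 Proof of Theorem 4

Put $w=z+\sigma g$ and $\mathcal Z=\int\exp(-|x-w|^2/2\sigma^2)\,q(dx)$. Under $\pi_w$, the mean of $\exp(|X-w|^2/2\sigma^2)$ is $1/\mathcal Z$. Jensen's inequality therefore gives

$$\mathbb E_{\pi_w}|X-w|^2\le2\sigma^2\log(1/\mathcal Z).$$

Let $x'\in S$ be nearest to $z$, so that $|x'|\le|z|+G(z)$. Restricting the integral $\mathcal Z$ to $B(x',s)$ and using Assumption 1 yields

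$$\big(\mathbb E_{\pi_w}|X-w|^2\big)^{1/2}\le G(z)+\sigma|g|+s+\sigma\sqrt{2h(s)}\,\big(1+|z|+G(z)\big).\tag{2}$$

Apply Minkowski's inequality and optimize over $s$ to obtain $\|X-z\|\le\Gamma+\xi$. Consequently,

$$\|\Delta\|\le\sqrt{2\Gamma\xi}+\xi,\qquad \|\mu_\sigma(w)-z\|\le\Gamma+\xi.$$

The Jacobian of $\mu_\sigma$ is $\operatorname{Cov}(\pi_w)/\sigma^2$. By (2), both $\mu_\sigma$ and its Jacobian grow at most polynomially. Gaussian integration by parts, conditionally on $z$, gives

$$\|X-\mu_\sigma(w)\|^2=\mathbb E\operatorname{tr}\operatorname{Cov}(\pi_w)=\sigma\,\mathbb E\langle g,\mu_\sigma(w)-z\rangle\le\sigma\sqrt d\,(\Gamma+\xi).$$

Since $\sigma\sqrt d\le\zeta/2\le\xi/4$, we get $\|X-\mu_\sigma(w)\|\le\frac12\sqrt{\Gamma\xi}+\frac12\xi$. Finally,

$$\|\hat x-\mu_\sigma(w)\|\le\delta(1+\|z\|+\sigma\sqrt d)\le\xi.$$

Both claims follow by the triangle inequality, because $\sqrt2+\frac12<2$. $\square$

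### A.2 Proof of Theorem 5 and Corollary 6

The first lemma locates every Lipschitz path that leaves a ball tangentially and stays outside it.

**Lemma 10.** *Let $e$ be a unit vector. Let $w$ be an $L$-Lipschitz vector function on $[0,\lambda]$ with $w(\lambda)=\eta e$ and $t^2+|w(t)|^2\ge1$ for all $t$. Then*

$$|w(\lambda\cos\varphi)-\sin\varphi\;e|\le\eta\cos\varphi .$$

*Proof.* Substitute $t=\lambda\cos(\eta\tau)$ for $\tau\in[0,\pi/2]$, and let primes denote derivatives in $\tau$. With $p=\sin(\eta\tau)$, the hypotheses become

$$|w'|\le\lambda^2p\ \text{ a.e.},\qquad |w|^2\ge p^2+p'^2.$$

We show that $w$ stays in the ball with center $ce$ and radius $\ell$, where

$$c=\frac p{\sin\tau},\qquad \ell=p'-p\cot\tau .$$

Using $p''=-\eta^2p$, one checks that

$$c'=\frac\ell{\sin\tau},\qquad(\ell\sin\tau)'=\lambda^2p\sin\tau,\qquad c^2+\ell^2+2c\ell\cos\tau=p^2+p'^2.\tag{3}$$

The second identity gives $\ell'=\lambda^2p-\ell\cot\tau$. It also shows that $\ell>0$ on $(0,\pi/2]$ and that $\ell\sim\lambda^2\eta\tau^2/3$ as $\tau\to0$. In particular, $c'>0$.

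Let $F=|w-ce|^2-\ell^2$. The lower bound on $|w|^2$ and the third identity in (3) give

$$\langle w-ce,e\rangle\ge\ell\cos\tau-\frac F{2c}.$$

Hence, almost everywhere,

$$\begin{aligned}F'&\le2\lambda^2p\,|w-ce|-2c'\Big(\ell\cos\tau-\frac F{2c}\Big)-2\ell\ell'\\&=2\lambda^2p\,\big(|w-ce|-\ell\big)+\frac{c'}cF\\&\le\Big(\frac{\lambda^2p}\ell+\frac{c'}c\Big)F .\end{aligned}$$

The last step uses $2\ell(x-\ell)\le x^2-\ell^2$. By (3), the coefficient of $F$ is the logarithmic derivative of $c\ell\sin\tau=\ell p$. Thus $F/(\ell p)$ is nonincreasing on $(0,\pi/2]$.

As $\tau\to0$, both $w$ and $ce$ equal $\eta e+O(\tau^2)$. So $F=O(\tau^4)$, while $\ell p$ has exact order $\tau^3$. The ratio tends to zero, and therefore $F\le0$ throughout. At $\tau=\pi/2$ we have $c=\sin\varphi$ and $\ell=\eta\cos\varphi$. $\square$

The next lemma turns this into a contraction that tolerates inexact projections.

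**Lemma 11.** *Let Assumptions 2 and 3 hold. Let $z$ have known part $y$, and let $z^+$ result from steps 2 and 3 of Algorithm 1 for an arbitrary $\hat x$. For any $X\in S$, put $\Delta=\sqrt{|X-z|^2-G(z)^2}$ and $E=|\hat x-X|$. Then*

$$G(z^+)\le\rho_\star G(z)+10(\Delta+E),\qquad|z^+-z|\le|\hat x-z|.\tag{4}$$

*Proof.* The second inequality is immediate. For the first, translate so that $z=0$. Write $X=(u,v)$, $a=|u|$, $N=|X|$ and $G_0=G(0)$. If $N=0$, then $G(z^+)\le|\hat x|=E$, so assume $N>0$. Define angles $\alpha,\chi,\vartheta\in[0,\pi/2]$ by

$$(\lambda,\eta)=(\cos\alpha,\sin\alpha),\qquad(G_0,\Delta)=N(\cos\chi,\sin\chi),\qquad(a,|v|)=N(\cos\vartheta,\sin\vartheta).$$

Then $N\chi\le\frac\pi2\Delta$, $G_0\chi\le\Delta$ and $N-G_0\le\Delta$.

If $\chi\ge\alpha/2$, then $\varphi\le\pi\chi$, and

$$G(z^+)\le G_0+(N+E)\sin\varphi\le G_0\cos\varphi+2N\varphi+E\le\rho_\star G_0+\pi^2\Delta+E.$$

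So assume $\chi<\alpha/2$. In particular, $G_0>0$.

*Step 1: a path in $S$.* There is an $L$-Lipschitz function $w$ on $[0,a]$ with $w(a)=v$ and $(tu/a,w(t))\in S$ for all $t$. (If $a=0$, the path is the single point $X$.) To construct it, partition the segment from $u$ to $0$, which lies in $U$. Apply Assumption 2 at successive nodes and interpolate linearly. As the mesh shrinks, a subsequence converges by the Arzelà–Ascoli theorem, and the limit lies in the closed set $S$. The path satisfies

$$t^2+|w(t)|^2\ge G_0^2.\tag{5}$$

*Step 2: $\vartheta\ge\alpha-\chi$.* We may assume $\vartheta<\alpha$. Put $k=\lambda a+\eta|v|=N\cos(\alpha-\vartheta)$. Then $a-\lambda k=\eta N\sin(\alpha-\vartheta)>0$, and

$$|w(\lambda k)|\le|v|+L(a-\lambda k)=\eta k.$$

Now (5) gives $G_0\le k$, that is, $\cos\chi\le\cos(\alpha-\vartheta)$. This proves the claim.

It follows that $|v|\ge N\sin(\alpha/2)\ge N\eta/2$. Put $e=v/|v|$.

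*Step 3: extension to a point of tangency.* Let $\tilde\alpha=\alpha-2\chi\in(0,\alpha]$, and let $\tilde\lambda,\tilde\eta,\tilde L,\tilde\varphi$ be the corresponding parameters. Then $\tilde L\ge L$ and $0\le\varphi-\tilde\varphi\le\pi\chi$. Since $\vartheta\ge\tilde\alpha+\chi$,

$$a\le\tilde\lambda G_0,\qquad\tilde\lambda a+\tilde\eta|v|=N\cos(\vartheta-\tilde\alpha)\le G_0.\tag{6}$$

Extend $w$ to $t\in[a,\tilde\lambda G_0]$ by

$$w(t)=\max\Big\{\sqrt{G_0^2-t^2},\ |v|-\tilde L(t-a)\Big\}\,e .$$

This equals $v$ at $t=a$ by (5), and equals $\tilde\eta G_0e$ at $t=\tilde\lambda G_0$ by (6). The extended function is $\tilde L$-Lipschitz and satisfies (5).

*Step 4: an ideal update.* Put $t_1=\tilde\lambda G_0\cos\tilde\varphi$ and $\tilde z=(0,G_0\sin\tilde\varphi\;e)$.

If $t_1\le a$, apply Lemma 10 with parameter $\tilde\lambda$ after scaling by $G_0$. It shows that the point $(t_1u/a,w(t_1))\in S$ is within $G_0\cos\tilde\varphi$ of $\tilde z$.

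If $t_1>a$, then (5) gives $|v|\ge G_0\sin\tilde\varphi$, and so

$$|X-\tilde z|^2\le N^2-G_0^2\sin^2\tilde\varphi=G_0^2\cos^2\tilde\varphi+\Delta^2.$$

In both cases,

$$G(\tilde z)\le G_0\cos\tilde\varphi+\Delta\le\rho_\star G_0+(1+\pi)\Delta.$$

*Step 5: the actual update.* We have $\big|\hat v/|\hat v|-e\big|\le2E/|v|\le4E/(N\eta)$. Using $\sin\varphi\le\pi\eta/2$,

$$|z^+-\tilde z|\le\sin\varphi\Big(E+\frac{4E}\eta\Big)+|N\sin\varphi-G_0\sin\tilde\varphi|\le(1+2\pi)E+(1+\pi)\Delta.$$

Since $G$ is $1$-Lipschitz and $2+2\pi<10$, inequality (4) follows. $\square$

**Proof of Theorem 5.** Write $\rho=\rho_\star$, $\Gamma_j=\|G(z_j)\|$ and $M=9R/(1-\rho)$. Condition (1) implies $\sum_{j\le r}\zeta_j\le1/900$. We prove by induction on $j\le r$ that

$$\Gamma_j\le4R\rho^j,\qquad2+\|z_j\|+\Gamma_j\le M.\tag{7}$$

This holds at $j=0$, because $\Gamma_0\le R$ and $2+\|z_0\|\le R$.

Suppose it holds below $j$. For each $i\le j$, Theorem 4 applies with $\xi_i=M\zeta_i$. Together with (4), it gives

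$$\Gamma_i\le\rho\Gamma_{i-1}+20\sqrt{\Gamma_{i-1}\xi_i}+30\xi_i\le\Big(\sqrt{\rho\Gamma_{i-1}}+10\sqrt{\xi_i/\rho}\Big)^2.$$

Take square roots, divide by $\rho^{i/2}$ and sum. By (1),

$$\sqrt{\Gamma_j/\rho^j}\le\sqrt R+10\sqrt{M/\rho}\sum_{i\le j}\sqrt{\zeta_i/\rho^i}\le2\sqrt R.$$

Theorem 4 and (4) also give $\|z_i-z_{i-1}\|\le\Gamma_{i-1}+2\xi_i$. Therefore

$$2+\|z_j\|+\Gamma_j\le R+\frac{4R}{1-\rho}+\frac M{450}\le M,$$

which proves (7).

Now let $z=(y,v)$, and let $(u',v')\in S$ be nearest to $z$. Assumption 2 and the Cauchy–Schwarz inequality give

$$\operatorname{dist}(z,\mathcal C)\le|v-v'|+L|u'-y|\le G(z)/\eta.$$

With (7), this proves the error bound. If (1) holds for all $r$, then $\sum_i\|z_i-z_{i-1}\|<\infty$. So $z_r$ converges almost surely, and its limit lies in the closed set $\mathcal C$. $\square$

**Proof of Corollary 6.** The choice of $r$ gives $\rho\eta\epsilon/(4R)\le\rho^r\le\eta\epsilon/(4R)$. Hence $\zeta\le\rho^{r+1}(1-\rho)^3/3600$. Since $\sum_{j\le r}\rho^{-j/2}\le2\rho^{-r/2}/(1-\rho)$, condition (1) holds, and Theorem 5 applies. $\square$

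### A.3 Proof of Theorem 7

We hide an oscillation below the noise level, as in lower bounds for deconvolution [FT93]. For $T\ge2$, put $K=T/\sqrt\beta$ and $f(t)=(L/K)\cos(Kt)$. Let $q_\pm$ be the law of $(Z,\pm f(Z))$ for $Z\sim\mathcal N(0,1)$. Assumptions 1–3 hold, and the true images are $(0,\pm L/K)$.

Given a query $(a,c)$, the posterior density of $Z$ under $q_+$ is proportional to $\phi\Psi$. Here $\phi$ is the density of $\mathcal N(\bar a,\beta)$ with $\bar a=(1-\beta)a$, and $\Psi=\exp(-(f-c)^2/2\sigma^2)$ has period $p=2\pi/K$. By Poisson summation,

$$\Theta(t):=p\sum_{j\in\mathbb Z}\phi(t+jp)=1+2\sum_{j\ge1}e^{-T^2j^2/2}\cos\big(jK(t-\bar a)\big).$$

Thus $|\Theta-1|\le3e^{-T^2/2}\le\frac12$ and $\beta|\Theta'|\le3Te^{-T^2/2}$.

Since $(t-\bar a)\phi=-\beta\phi'$, the exact denoiser is

$$\mu_\sigma(a,c)=\left(\bar a-\beta\frac{\int_0^p\Theta'\Psi}{\int_0^p\Theta\Psi},\ \frac{\int_0^pf\Theta\Psi}{\int_0^p\Theta\Psi}\right).$$

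It is within $6(T+L)e^{-T^2/2}$ of

$$\hat\mu_\sigma(a,c)=\left(\bar a,\ \frac{\int_0^pf\Psi}{\int_0^p\Psi}\right).$$

Replacing $f$ by $-f$ is a shift by half a period, which leaves $\hat\mu_\sigma$ unchanged. For $T=C\sqrt{\log((2+L)/\delta)}$ with a large absolute constant $C$, this denoiser is therefore $\delta$-accurate for both distributions. The output has the same law in the two cases, while the true images are $2L\sqrt\beta/T$ apart. $\square$

### A.4 Proof of Theorem 8

We use the standard strategy of revealing one random direction per call [NY83, WS17]. The work lies in realizing it with denoisers at all noise levels, with unbounded queries, and at the exact factor $\rho_\star$.

**Layered supports.** Let $\gamma:[0,1]\to\mathbb R^n$ be $L$-Lipschitz with $\gamma(1)=0$. For $\Lambda>1$, define

$$f(u)=\begin{cases}\gamma(|u|),&|u|\le1,\\[2pt]L\min\{|u|-1,\ \Lambda-|u|\}\;u/|u|,&1\le|u|\le\Lambda.\end{cases}$$

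On the outer annulus, the radial and tangential derivatives of $f$ are orthogonal and have norm at most $L$. Hence $f$ is $L$-Lipschitz on the whole ball. Its graph lies in $B(0,R_1)$ with $R_1=(1+L)\Lambda$. With $y=0$, the true image is $x^\star=(0,\gamma(0))$, and $|x^\star|\le L$.

Let $S_0$ be the graph over $1\le|u|\le\Lambda$. Its convex hull contains $(\Lambda\theta,0)$ and $(0,L(\Lambda-1)\theta/4)$ for every unit vector $\theta$. Fix $\Lambda$, depending only on $L$, so that this hull contains $B(0,L+3)$.

Let $S_1,\dots,S_J$ be the graphs over given closed annuli or balls, centered at $0$ and contained in the unit ball. Let $q_i$ be the law of $(u,f(u))$ for $u$ uniform on the base of $S_i$. For $\omega>0$, put

$$q^{(j)}\propto\sum_{i=0}^j\omega^iq_i,\qquad q=q^{(J)}.$$

Fix $s\in(0,1]$. For $i\le j$, call a query $w$ *$(i,j)$-separated* if

$$\operatorname{dist}(w,S_{i+1}\cup\dots\cup S_j)\ge\operatorname{dist}(w,S_0\cup\dots\cup S_i)+s.$$

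This is vacuously true for $i=j$. Let $\hat\mu^{(j)}_\sigma(w)$ be the value at $w$ of the exact denoiser of $q^{(i)}$, where $i$ is the least index for which $w$ is $(i,j)$-separated. For fixed $s$ and $\omega$, this function depends only on $S_0,\dots,S_j$.

**Lemma 12.** *Put $B_1=R_1^2+R_1$. There is a choice of $\omega$, independent of $\gamma$, such that the following hold for all $\sigma$.*

1. *$\hat\mu^{(J)}_\sigma$ is $\delta$-accurate for $q$.*
2. *If $w$ is $(j,J)$-separated, or if $|w|\ge B_1$, then $\hat\mu^{(J)}_\sigma(w)=\hat\mu^{(j)}_\sigma(w)$.*

*Proof.* Let $\ell_0>0$ be the least radial width of a layer. The map $u\mapsto(u,f(u))$ is $1/\eta$-Lipschitz. Comparing volumes gives, for $x\in S_i$,

$$q_i(B(x,s))\ge m_0:=\big(\min\{\eta s,\ell_0\}/2\Lambda\big)^n.$$

Take $\omega=\delta m_0/(4R_1)$.

Suppose $w$ is $(i,J)$-separated, and let $x$ be its nearest point in $S_0\cup\dots\cup S_i$. Every point of $B(x,s)$ is at least as close to $w$ as every point of a later layer. So the later layers have posterior mass at most $2\omega^{i+1}/(\omega^im_0)$. Removing them moves the posterior mean by at most $4R_1\omega/m_0=\delta$. This proves part 1.

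Suppose $w$ is $(j,J)$-separated, and let $i\le j$. If $w$ is $(i,j)$-separated, its distances to $S_0\cup\dots\cup S_i$ and to $S_0\cup\dots\cup S_j$ agree, so it is $(i,J)$-separated. The converse is immediate. The two denoisers therefore select the same index.

Finally, suppose $|w|\ge B_1$. Some $x\in S_0$ has $\langle x,w\rangle\ge(L+3)|w|$, while every $x'$ in another layer has $|x'|\le L+1$. Hence

$$|x'-w|-|x-w|\ge\frac{4|w|-R_1^2}{2|w|+2R_1}\ge1.$$

Both denoisers then select the index $0$. $\square$

**The helix.** The next curve is a small perturbation of the equality case of Lemma 10.

**Lemma 13.** *For $\kappa\in(0,\rho_\star)$, there are $P_0>1/L$, $\nu>0$, $\varepsilon\in(0,1-\kappa)$, and an $L$-Lipschitz curve $(P,Q):[\kappa,1]\to\mathbb R^2$ such that $P(1)=P_0$, $Q(\kappa)=\kappa P_0$, $Q=0$ on $[1-\varepsilon,1]$, and*

$$t^2+P(t)^2+Q(t)^2\ge1+P_0^2+\nu(1-t).\tag{8}$$

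*Proof.* Choose $\eta_1\in(\eta,1)$ with $\cos(\pi\eta_1/2)=\kappa$. Put $\lambda_1=(1-\eta_1^2)^{1/2}$ and $L_1=\lambda_1/\eta_1<L$, and fix $\theta\in(1,L/L_1)$. For $t=\cos(\eta_1\tau)$ with $\tau\in[0,\pi/2]$, define

$$(P,Q_1)=\frac\theta{\lambda_1}\Big[\eta_1\cos(\eta_1\tau)\,(\cos\tau,\sin\tau)+\sin(\eta_1\tau)\,(\sin\tau,-\cos\tau)\Big].$$

The derivative in $\tau$ is $\theta\lambda_1\sin(\eta_1\tau)(\cos\tau,\sin\tau)$, so the curve is $\theta L_1$-Lipschitz in $t$. Put $P_0=P(1)=\theta/L_1$. As $t$ decreases from $1$ to $\kappa$, the coordinate $Q_1$ increases from $0$ to $\kappa P_0$. Moreover,

$$t^2+P^2+Q_1^2=1+P_0^2+(\theta^2-1)(1-t^2).$$

For $\varepsilon_1>0$, let $Q=\max\{0,(1+\varepsilon_1)Q_1-\varepsilon_1\kappa P_0\}$. This vanishes near $t=1$ and equals $\kappa P_0$ at $t=\kappa$. The curve $(P,Q)$ is $(1+\varepsilon_1)\theta L_1$-Lipschitz, and

$$Q_1^2-Q^2\le2\varepsilon_1\kappa P_0Q_1\le2\varepsilon_1\kappa P_0L(1-t).$$

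For small $\varepsilon_1$, all the claims hold with $\nu=(\theta^2-1)/2$. $\square$

**Proof of Theorem 8.** Let $e_0,\dots,e_{r+1}$ be a uniformly random orthonormal frame in $\mathbb R^n$. Starting from $\gamma(1)=0$, define

$$\begin{aligned}\gamma(\kappa^it)&=\gamma(\kappa^i)+\kappa^i\big[(P(t)-P_0)e_i+Q(t)e_{i+1}\big],&&0\le i\le r,\ \ t\in[\kappa,1],\\\gamma(\kappa^{r+1}t)&=\gamma(\kappa^{r+1})+\kappa^{r+1}L(1-t)\,e_{r+1},&&t\in[0,1].\end{aligned}$$

This curve is $L$-Lipschitz.

Put $t_0=1$, $t_j=(1-\varepsilon)\kappa^j$ for $1\le j\le r$, and $t_{r+1}=0$. Take $J=r+1$, and let $S_j$ be the graph over $t_j\le|u|\le t_{j-1}$. Because $Q$ vanishes on $[1-\varepsilon,1]$, the layers $S_0,\dots,S_j$ depend only on $e_0,\dots,e_j$. The algorithm receives the denoisers $\hat\mu^{(J)}_\sigma$, constructed with

$$s=\min\big\{1,\ \nu\varepsilon\kappa^{2r}/(4B_1+4R_1)\big\}.$$

*Later layers are farther away.* Let $H(t)=t^2+|\gamma(t)|^2$. For $i\ge1$, the vector $\gamma(\kappa^i)$ has component $\kappa^iP_0$ along $e_i$ and none along later directions. So (8) gives

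$$H(\kappa^it)\ge H(\kappa^i)+\nu\kappa^{2i}(1-t)\qquad(1\le i\le r,\ t\in[\kappa,1]).$$

On the last piece,

$$H(\kappa^{r+1}t)-H(\kappa^{r+1})\ge2\kappa^{2r+2}(LP_0-1)(1-t)\ge0.$$

Consequently, $H(t)\ge H(\kappa^j)+\nu\varepsilon\kappa^{2j}$ whenever $1\le j\le r$ and $t\le t_j$.

Consider a query $w=(a,c)$ with $|w|\le B_1$. Its squared distance to the graph over the sphere $|u|=t$, for $t\le1$, is

$$|w|^2+H(t)-2|a|t-2\langle c,\gamma(t)\rangle.\tag{9}$$

Let $\Pi_j$ be the projection onto the span of $e_j,\dots,e_{r+1}$, and suppose that

$$|\Pi_jc|\le\tau_0:=\nu\varepsilon\kappa^r/(4L).\tag{10}$$

For $t\le t_j$, the vector $\gamma(t)-\gamma(\kappa^j)$ lies in that span and has norm at most $L\kappa^j$. Therefore (9) exceeds its value at $\kappa^j$ by at least

$$\nu\varepsilon\kappa^{2j}-2\tau_0L\kappa^j\ge\nu\varepsilon\kappa^{2r}/2.$$

The graph over $|u|=\kappa^j$ lies in $S_j$, and all distances involved are at most $B_1+R_1$. So $w$ is $(j,J)$-separated.

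*One direction per call.* Fix the algorithm's random seed. Consider an auxiliary run in which the $j$-th call is answered by $\hat\mu^{(j)}$. Its $j$-th query depends only on $e_0,\dots,e_{j-1}$. Conditionally on these vectors, a query of norm at most $B_1$ satisfies

$$\mathbb E|\Pi_jc|^2\le B_1^2(r+1)/(n-r).$$

By Markov's inequality, every such query satisfies (10), except with total probability $r(r+1)B_1^2/(\tau_0^2(n-r))$. This is at most $1/8$ when $C$ is large. Outside this event, Lemma 12 and induction on $j$ show that the auxiliary run coincides with the real run.

*The last direction is unknown.* The auxiliary output depends only on $e_0,\dots,e_r$. On the other hand, $\gamma(0)$ is the sum of $\kappa^{r+1}(P_0+L)e_{r+1}$ and a vector determined by $e_0,\dots,e_r$.

If $e$ is uniform on the unit sphere of a $k$-dimensional subspace, then for every fixed vector $o$,

$$\Pr\big(|e-o|\le\tfrac12\big)\le4/k.\tag{11}$$

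Indeed, any two unit vectors in $B(o,\frac12)$ have inner product at least $\frac12$, and Chebyshev's inequality applies.

Hence the auxiliary output is within $\frac L2\kappa^{r+1}$ of $x^\star$ with probability at most $4/(n-r-1)\le1/8$. The real output is that close with probability at most $1/4$, averaged over the seed and the frame. Some fixed frame therefore gives the required instance. $\square$

### A.5 Proof of Theorem 9

**Part 1.** Translate so that $y=0$, and fix $X=(u,v)\in S$. For $t>0$, let

$$\psi(t)=\min_{u'\in U}\big\{t|u'|^2-2\lambda^2\langle u,u'\rangle\big\}.$$

A minimizer is a nearest point of $U$ to $\lambda^2u/t$, so its norm is at most $b\lambda^2|u|/t$. Hence, for $t'>t$,

$$\psi(t')\le\psi(t)+(t'-t)\,b^2\lambda^4|u|^2/t^2.$$

Integrate this from $b\lambda^2$ to $1$, and bound $\psi(b\lambda^2)$ by choosing $u'=u$. The result is

$$\psi(1)\le\big(1-2\lambda^2-(1-b\lambda^2)^2\big)|u|^2.$$

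By Assumption 2,

$$G((0,v))^2\le\min_{u'\in U}\big\{|u'|^2+L^2|u'-u|^2\big\}=\frac{\psi(1)+\lambda^2|u|^2}{\eta^2}\le\rho^2|u|^2.$$

For an iterate $z$, we have $|u|\le|X-z|\le G(z)+\Delta$. The update $z^+=(0,\hat v)$ therefore satisfies

$$G(z^+)\le\rho G(z)+\Delta+|\hat x-X|,\qquad|z^+-z|\le|\hat x-z|.$$

So (4) holds with $\rho$ in place of $\rho_\star$. The proof of Theorem 5 uses the update rule and Assumption 3 only through (4), and it applies unchanged.

**Part 2.** Since $b\lambda^2>1$, we can choose $t_1\in(2/b-1,\,2\lambda^2-1)$. Use the layered construction of Appendix A.4 with $J=1$ and $\gamma(t)=L(1-t)e$, where $e$ is a uniformly random unit vector. Let $S_1$ be the graph over $|u|\le t_1$.

The support is a compact subset of an $L$-Lipschitz graph, so Assumptions 1 and 2 hold. Here $U=\{|u|\le t_1\}\cup\{1\le|u|\le\Lambda\}$. Projection onto $U$ increases the norm only for points of norm in $[(1+t_1)/2,1)$, and it sends those to norm at most $1$. Hence $b(U)=2/(1+t_1)<b$.

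With $H$ as before, for $t\le t_1$,

$$H(t)-H(1)=\frac{(1-t)(2\lambda^2-1-t)}{\eta^2}\ge\nu_1:=\frac{(1-t_1)(2\lambda^2-1-t_1)}{\eta^2}>0.$$

Take $s=\min\{1,\nu_1/(4B_1+4R_1)\}$. By (9), a query $(a,c)$ of norm at most $B_1$ is $(0,1)$-separated whenever $|\langle c,e\rangle|\le\nu_1/(4L)$.

Consider the auxiliary run in which every call is answered by $\hat\mu^{(0)}$. This run is independent of $e$. By concentration on the sphere, each of its queries of norm at most $B_1$ violates the last inequality with probability at most

$$2\exp\big(-n\nu_1^2/(32L^2B_1^2)\big).$$

By Lemma 12 and a union bound, there is $c>0$ such that, for large $n$, the auxiliary and real runs agree for $\exp(cn)$ calls with probability at least $7/8$. By (11), the auxiliary output is within $L/2$ of $x^\star=(0,Le)$ with probability at most $4/n\le1/8$. Averaging over $e$ gives a fixed instance on which the error is at least $L/2$ with probability at least $3/4$. $\square$
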